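\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Learning Almost Every Target by Gradient Flow\\ With Four Parameters, but Not With Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yarotsky \citep{yarotsky2024} showed that gradient flow on a two-parameter model can learn a random $d$-dimensional target with probability arbitrarily close to one. He also showed that a model with fewer than $d$ parameters must fail on an open set of targets, provided that its Jacobian at initialization has full rank. We determine when this obstruction survives without the rank assumption. It holds for every smooth model with at most three parameters, and it fails for four. For any distribution of targets, in any finite dimension or in a separable Hilbert space, there is a smooth four-parameter model that learns the target with probability exactly one. The construction uses a force that acts along the paths of the flow but vanishes at the points where they would stop.
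\end{abstract}

\section{Learning almost every target}\label{sec:main}

Let $H$ be a real separable Hilbert space of dimension $d\le\infty$. A \emph{model} with $W$ parameters is a $C^\infty$ map $\Phi:\R^W\to H$. It is trained on a target $f\in H$ by the gradient flow
\[
\dot w=-\nabla L_f(w),\qquad w(0)=0,\qquad L_f(w)=\tfrac12\|f-\Phi(w)\|^2 .
\]
The target is \emph{learned} if $L_f(w(t))\to0$. The model and the initial point are the same for all targets.

\begin{theorem}\label{thm:four}
For every Borel probability measure $\mu$ on $H$, there is a model with four parameters that learns $\mu$-almost every target.
\end{theorem}

\begin{theorem}\label{thm:three}
Let $W<d$. If $W\le3$, or if $\operatorname{rank}D\Phi(0)\ge W-1$, then there is a nonempty open set of targets none of which is learned.
\end{theorem}

So if $d\ge4$ and $\mu$ has full support, the least number of parameters that achieves success probability one is exactly four. Taking $\mu$ Gaussian gives, for any number $d$ of training inputs, a four-parameter model that fits Lebesgue-almost every label vector in $\R^d$.

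The delicate part of Theorem \ref{thm:four} is the start of training, because targets can be arbitrarily close to $\Phi(0)$. Fix an orthonormal basis $e_1,e_2,\dots$ of $H$, identify the span of $e_1,e_2$ with $\C$, and call its orthogonal complement $H'$. Write $f=(F,f')\in\C\oplus H'$ and $f_i=\ip f{e_i}$. The parameters are $(\zeta,s,c)\in\C\times\R\times\R$, and $r=|\zeta|$. For $s\le1$ the model is $\Phi=(q,\psi e_3)$, where
\begin{align}
q&=\zeta\exp\!\big(i\chi(r^2)\,(s\chi(s)-6r^2)\big),\label{eq:q}\\
\psi&=\varepsilon\big(\theta(c)\rho(\zeta,s)+\kappa(c)b(s)\big),\qquad b(s)=2+\tanh s.\label{eq:psi}
\end{align}
Here $\chi$ is a cutoff equal to $1$ near $0$, and $\rho\ge0$ vanishes when $s\ge2r^4$. The functions $\theta$ and $\kappa$ are odd, $\theta'(0)>0$, and $\kappa$ is a smooth staircase whose flat steps accumulate at $0$.

Suppose first that $f_3=0$ and $F$ is small. The flow sets out along $s\approx r^4$, fits $F$, and comes to rest at $s\approx4r^4$. It therefore passes through the region where $\rho>0$ and stops outside it. When $f_3\ne0$, this passage gives $c$ a push that has the sign of $f_3$ and is too small to fit $f_3$. The term $\kappa(c)b(s)$ then drives $s$ forward, while the flat steps keep $c$ small. From this point on, $c$ certifies a half-space that contains the target and excludes the current output. Given such a certificate, the two parameters $(s,c)$ can run an infinite decision tree that locates $f'$ and fails with probability zero.

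The same picture explains the number four. Two parameters are needed to separate the paths from their resting points. Two more are needed to leave a resting point without creating a new one.

Appendices \ref{app:start} and \ref{app:tree} prove Theorem \ref{thm:four}. Appendix \ref{app:three} proves Theorem \ref{thm:three}.

\section{What does this change?}

Models of fixed size can approximate every continuous function \citep{maiorov1999,yarotsky2021}. Whether models with so few parameters can also be trained is the subject of \citep{yarotsky2024}, which is the closest earlier work. For $d<\infty$ and any $\mu$, that paper constructs two-parameter models with arbitrarily small failure probability. Its Theorem 3 shows that the learned targets are not dense when $W<d$ and $D\Phi(0)$ has full rank. This leaves open whether every underparameterized model fails on an open set. Theorems \ref{thm:four} and \ref{thm:three} answer the question for every $W$, since unused parameters can always be added. ``Almost every'' cannot be improved to ``every'': by Theorem 4 of \citep{yarotsky2024}, each embedded $W$-sphere contains a target that is not learned.

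Several ingredients come from earlier work. The use of one parameter as a clock and another as a record of nested decisions is from \citep{yarotsky2024}. The term $\kappa(c)b(s)$ removes critical points by letting an auxiliary parameter run off behind a small amplitude. That device appears in \citep{liang2018,kawaguchi2020} and is isolated in \citep{sohl2019}. The dependence of $s$ on the path of $q$ is holonomy, as in the nonholonomic integrator \citep{brockett1982}. Appendix \ref{app:three} uses the Lyapunov--Perron construction of stable manifolds and the Polyak--\L ojasiewicz inequality \citep{polyak1963}.

These results describe what a parameter count can rule out, and they do not give a practical training method. The model depends on $\mu$, the flow must start at a particular degenerate point, and we prove no rate of convergence. The construction also uses functions that vanish to infinite order. We do not know whether a real-analytic model with $W<d$ can learn a dense set of targets.

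\appendix

\section{Every target outside two subspaces leaves the starting region}\label{app:start}

We use two standard facts throughout. The gradient flow of a smooth nonnegative function exists for all time. A trajectory that stays in a compact set accumulates at a critical point.

If $d\le4$, a surjective linear model proves Theorem \ref{thm:four}, so let $d\ge5$. A real random variable has at most countably many atoms. After translating $H$, we may therefore assume that $f_1\ne0$ and $f_3\ne0$ for $\mu$-almost every $f$.

We now specify the smooth functions in \eqref{eq:q} and \eqref{eq:psi}.
\begin{itemize}
\item $\chi$ has compact support in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$.
\item $\rho=E(2r^4-s)\,E(r_0^2-r^2)\,E(1+s)$, where $E(x)=e^{-1/x}$ for $x>0$ and $E(x)=0$ otherwise.
\item $\kappa$ is odd and nondecreasing, vanishes to infinite order at $0$, and satisfies $0<\kappa(c)\le c$ for $c>0$. Its derivative is nonzero only where $\log|c|\in[k+0.6,k+0.8]$ for an integer $k\le-1$. To obtain it, let $\kappa'$ be a sum of bumps with rapidly decreasing heights.
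\item Fix $0<c_1<c_2<1$ with $\kappa'>0$ on $[c_1,c_2]$. The function $\theta$ is odd and nonnegative on $[0,\infty)$, with $|\theta'|\le1$. It satisfies $\theta'>0$ on $[0,c_1)$, $|\theta'|<\kappa'$ on $[c_1,c_2]$, and $\theta=0$ on $[c_2,\infty)$.
\end{itemize}
We will choose $r_0\le\frac12$ small, and then $\varepsilon\le\frac1{10}$ small. These definitions give
\begin{equation}\label{eq:mono}
|\psi|\le4\varepsilon|c|,\qquad \partial_c\psi=\varepsilon(\theta'\rho+\kappa'b)\ge0 .
\end{equation}
For each $s$, the map $\zeta\mapsto q$ is a diffeomorphism of $\C$ with $|q|=r$. Its derivative has determinant $1$ and is uniformly bounded. Hence the Jacobian $J$ of $q$ with respect to $p=(\zeta,s)$ satisfies $JJ^\top\succeq\sigma_0 I$ for a constant $\sigma_0>0$.

\begin{lemma}\label{lem:start}
One can choose $r_0$ and $\varepsilon$ so that, whenever $F\neq0$ and $f_3\ne0$, the trajectory reaches $s=1$ in finite time, with $|c|<1$ and $0<c/f_3\le1$.
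\end{lemma}

\begin{proof}
By rotating $\zeta$ and reflecting $c$, we may assume that $F=R>0$ and $f_3=a>0$. The flow is
\begin{equation}\label{eq:flow}
\dot p=J^\top(R-q)+(a-\psi)\nabla_p\psi,\qquad \dot c=(a-\psi)\,\partial_c\psi .
\end{equation}
Call the solution of $\dot p=J^\top(R-q)$, $p(0)=0$, the \emph{free flow}. Near $p=0$, in radial and angular frames,
\[
J=\begin{pmatrix}1&0&0\\-12r^2&1&r\end{pmatrix}.
\]
With the real inner product on $\C$, the free flow there is
\begin{equation}\label{eq:free}
\dot q=R-q+N(q),\qquad \dot s=-R\im q,
\end{equation}
where
\[
N(q)=-12\big(\ip{R-q}{q}\,iq+\ip{R-q}{iq}\,q\big)+(1+144r^2)\ip{R-q}{iq}\,iq .
\]
In particular $N(q)=O(r^2|R-q|)$, and $N(q)=-12iq^2(R-q)$ for real $q$.

\emph{Step 1: $c$ becomes positive.} Fix the target and let $t\to0$. By \eqref{eq:free}, the free flow has $q=Rt+O(t^2)$, then $\im q=-4R^3t^3+O(t^4)$, and then $s=R^4t^4+O(t^5)$. Since $\psi$ vanishes to infinite order at the origin, the true flow has the same expansions. Thus $2r^4-s=R^4t^4+O(t^5)$. For small $t>0$ we get $\rho>0$, and hence $\dot c>0$.

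\emph{Step 2: a bound on $c$.} In Steps 2--4 we follow the trajectory for as long as $s\le1$ and $|c|\le a$. By \eqref{eq:mono}, during this time $c$ is nondecreasing and $a/2\le a-\psi\le a$. Also $c<1$, because $\partial_c\psi=0$ for $c\ge e^{-0.2}$.

On each interval $[e^k,\frac32e^k]$ with $k\in\mathbb Z$ we have $\kappa'=0$, so $\dot c\le\varepsilon a\rho$. If $\frac32e^k\le c(t)<\frac32e^{k+1}$, then this interval has been crossed, so $e^k/2\le\varepsilon a\int_0^t\rho$. Therefore
\begin{equation}\label{eq:kick}
c(t)\le9\varepsilon a\int_0^t\rho .
\end{equation}
We claim that $c$ never reaches $a$. This is clear for $a\ge1$, so let $a<1$. Steps 3 and 4 bound $\int\rho$ by an absolute constant. For small $\varepsilon$, \eqref{eq:kick} then gives $c\le a/2$, which proves the claim. In those steps, constants are independent of $R,a,r_0,\varepsilon$. Note that the term $(a-\psi)\nabla_p\psi$ in \eqref{eq:flow} is $O(\varepsilon c)$. Write $\Delta=|R-q|$.

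\emph{Step 3: the case $R\ge2r_0$.} We have $|J^\top(R-q)|^2\ge\sigma_0\Delta^2$. If $\varepsilon$ is small in terms of $r_0$, it follows that $\frac d{dt}\Delta^2\le-\sigma_0\Delta^2$ whenever $\Delta\ge r_0$. So $\Delta\le R/2$ at all times after $(\log4)/\sigma_0$. At those times $r\ge r_0$ and $\rho=0$. Hence $\int\rho\le(\log4)/\sigma_0$.

\emph{Step 4: the case $R<2r_0$.} Consider the free flow first. For small $r_0$, \eqref{eq:free} gives $\Delta\le Re^{-t/2}$ and $|s|\le2R^2$, so \eqref{eq:free} remains valid for all time. Put $q_0=R(1-e^{-t})$. Since $N(q)=O(R^3e^{-t/2})$, we have $q=q_0+O(R^3e^{-t/2})$. Substituting this back gives
\[
N(q)=-12i\,q_0^2\,\dot q_0+O(R^5e^{-t/2}).
\]
By \eqref{eq:free}, $\dot s=R\im(\dot q-N(q))$. Integration gives
\[
s=R\im q+4Rq_0^3+O(R^6).
\]
Thus $s=O(R^4)$ at all times. At $T=6\log(1/R)$ we have $\Delta\le R^4$ and $s=4R^4+O(R^6)$.

Now compare the true flow with the free flow on $[0,T]$. While their values of $p$ are within $R^5$ of each other, $2r^4-s=O(R^4)$, so $\rho=O(R^n)$ for every $n$. By \eqref{eq:kick}, also $c=O(R^n)$ for every $n$. Gronwall's inequality bounds the distance between the two flows by $e^{O(T)}O(R^n)$. For a large fixed $n$ and small $r_0$, this is less than $R^5/2$. So the comparison holds on all of $[0,T]$, and the true flow satisfies
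\[
\int_0^T\rho\le1,\qquad \Delta(T)\le2R^4,\qquad s(T)\ge\tfrac72R^4 .
\]

It remains to show that $\rho=0$ after time $T$. While $s>2r^4$ and $\Delta<R/10$, the term $(a-\psi)\nabla_p\psi$ points in the positive $s$ direction and has size $g=(a-\psi)\varepsilon\kappa b'\in[0,\varepsilon]$. There $JJ^\top\succeq\frac12I$ and $|\partial_sq|\le CR$ for a constant $C$. Hence
\[
\dot\Delta\le-\Delta/2+CRg,\qquad \dot s\ge g-CR\Delta .
\]
The first inequality gives $\Delta\le\max(2R^4,2CR\varepsilon)\le R/20$. Together they show that $s-2CR\Delta$ is nondecreasing, provided $2C^2R^2\le1$. So for small $r_0$,
\[
s\ge3R^4>2(1.05R)^4\ge2r^4 .
\]
Both conditions therefore persist, and $\rho$ stays zero.

\emph{Step 5: $s$ reaches $1$.} Suppose it does not. The variable $\zeta$ is bounded because the loss decreases, and $0<c<1$. Also $s\ge-1$, since $\dot s>0$ at $s=-1$. So the trajectory accumulates at a critical point with $c>0$ and $\psi\le a/2$. There $\partial_c\psi=0$, which forces $c>c_2$ or $\rho=0$. In both cases $\theta\nabla\rho=0$, because $\rho\ge0$. Through this point runs a curve on which $q$ and $c$ are constant, parameterized by $s$. The derivative of the loss along it is $-(a-\psi)\varepsilon\kappa b'\ne0$, a contradiction.
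\end{proof}

\section{Almost every target that leaves is learned}\label{app:tree}

For $s\ge1$ we have $\rho=0$, and $q$ depends only on $\zeta$. On this region we will define $\Phi=(q(\zeta),\Psi(s,c))$, with $\Psi$ taking values in $H'$. The flow splits into two planar gradient flows. The first has a coercive loss with a single critical point, so $q\to F$. We must build $\Psi$ so that $\Psi\to f'$.

\subsection{Walls}

Fix a smooth $A\ge0$ with compact support in $(0,1)$ and $\max A'\ge10^4$. For a \emph{shift} $\tau\in[-\frac1{200},\frac1{200}]$, let $B(u)=\sin^2(\pi(u-\tau))$. The product $A(s)B(u)$ is a wall with holes at heights $\tau+\mathbb Z$.

\begin{lemma}\label{lem:wall}
Let $k\in\mathbb Z$. Suppose that a smooth planar gradient flow, written in coordinates $(s,u)$ on the region $0\le s\le1$, $|u-\tau-k|<\frac12$, has the form
\[
\dot s=\omega_1\big(\beta-A'(s)B(u)\big),\qquad \dot u=-\omega_2A(s)B'(u)+g .
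\]
Here $\omega_1,\omega_2,\beta,g$ are functions with $\omega_1,\omega_2>0$, $0<\beta\le1$ and $(u-\tau-k)g\le0$. Then along every trajectory that enters at $s=0$, the quantity $|u-\tau-k|$ is nonincreasing, and the trajectory reaches $s=1$ with $|u-k|\le\frac1{100}$.
\end{lemma}

\begin{proof}
Both terms of $\dot u$ point toward $\tau+k$, and $\dot s>0$ at $s=0$. If $\dot s=0$, then $A'B>0$. This implies $A>0$ and $u\ne\tau+k$, so $\dot u\ne0$. The region thus contains no critical point, and the trajectory must reach $s=1$. When it first reaches a maximizer of $A'$, we have $\dot s\ge0$, so $B(u)\le10^{-4}$. From then on $|u-\tau-k|\le\frac1{200}$.
\end{proof}

The lemma does not cover trajectories that arrive at heights in $\tau+\frac12+\mathbb Z$. Each wall will have its own shift, chosen after the part of the model that leads to it has been fixed. The arrival height is then a Borel function on the Borel set of targets that arrive. At most countably many heights have positive $\mu$-measure, and we choose $\tau$ so that $\tau+\frac12+\mathbb Z$ avoids them. There will be countably many walls, so only a null set of targets is lost in total. We disregard these targets from now on.

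\subsection{Channels, moves and tests}

A \emph{channel} is a rectangle $[s_0,s_1]\times I$ in the $(s,c)$ plane on which $\Psi$ depends only on $s$, and $\partial_s\Psi$ is a positive multiple of a fixed unit vector $z$. It carries a label $(P,z,U)$. Here $P$ is the value of $\Psi$ at $s_1$, called the \emph{endpoint}, and $U\subset H'$ is a set with positive \emph{margin}
\[
m=\inf_{x\in U}\ip{x-P}{z}>0 .
\]
We maintain the property that $f'\in U$ for every target whose trajectory reaches the end of the channel. The set $U$ may be unbounded. Channels with empty $U$ are not continued.

The first channels are obtained by setting, for $s\ge1$,
\[
\Psi_0(s,c)=\varepsilon\kappa(c)\,b(s)\exp\!\big(-A(s-1)B(\log|c|)\big)\,e_3 .
\]
This agrees with $\psi e_3$ near $s=1$. It extends smoothly by zero to $c=0$, since $\kappa$ vanishes there to infinite order.

Consider $f_3>0$; the other sign is symmetric. By Lemma \ref{lem:start}, the trajectory arrives at $s=1$ with $0<c\le\min(1,f_3)$. On the region $0<c\le ef_3$ we have $\|\Psi_0\|\le3\varepsilon c<f_3$. The flow there is a positive multiple of the gradient of
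\[
\log\kappa(c)+\log b(s)-A(s-1)B(\log c).
\]
Lemma \ref{lem:wall} applies on $1\le s\le2$ with $u=\log c$ and $\beta=b'/b$. Indeed, the term $g$ is a positive multiple of $\kappa'$, and within distance $\frac12$ of the hole $\tau+k$ it is supported in $[k-0.4,k-0.2]$. So the trajectory reaches $s=2$ with $|\log c-k|\le\frac1{100}$, for an integer $k\le0$ with $f_3\ge e^{k-1}$.

The function $\kappa$ is constant on $[0.98e^k,1.02e^k]$. Hence, allowing both signs, every trajectory runs to the end of one of the channels
\begin{equation}\label{eq:first}
[2,3+|k|]\times\pm[0.98e^k,1.02e^k],\qquad z=\pm e_3,\qquad U=\{x:\ip xz\ge e^{k-1}\}.
\end{equation}
Their margins are at least $e^{k-1}-3\varepsilon e^k>0$.

We next describe two kinds of pieces that can be attached smoothly to the end of a channel $(P,z,U)$. Each takes a tolerance $\delta>0$.

\begin{lemma}[Move]\label{lem:move}
Let $Q\in H'$ satisfy $\inf_{x\in U}\ip{x-Q}{Q-P}>0$. One can attach a rectangle $[s_1,s_1+1]\times I$ that every arriving trajectory crosses. It ends in a channel with the same set $U$ and with endpoint within $\delta$ of $Q$.
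\end{lemma}

\begin{proof}
Let $\Psi$ depend only on $s$, with $\partial_s\Psi=\alpha_1(s)z+\alpha_2(s)(Q-P)$. Take $\alpha_1,\alpha_2\ge0$ smooth and never both zero. Let $\alpha_1$ continue the previous speed and vanish after a short initial interval. Let $\alpha_2$ vanish near $s_1$ and have integral $1$. Make both integrals over the initial interval sufficiently small. Then $\ip{x-\Psi}z$ is bounded below by a positive constant on that interval, and $\ip{x-\Psi}{Q-P}$ is bounded below by a positive constant throughout, uniformly in $x\in U$. Hence $\dot s>0$ and $\dot c=0$. The endpoint is $Q+z\int\alpha_1$.
\end{proof}

\begin{lemma}[Test]\label{lem:test}
Let $v\in H'$ be a unit vector and $M<\infty$. One can attach a piece that ends in three channels, indexed by $\sigma\in\{-1,0,1\}$. They have direction $z$, endpoints within $\delta$ of $P$, and sets
\[
U_\sigma=\{x\in U:\sigma\ip{x-P}v\ge0\}.
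\]
Almost every arriving trajectory reaches the end of a channel $\sigma$ with $f'\in U_\sigma$. If $\|f'\|\le M$ and $\ip{f'-P}v\ge\delta$, this is the channel $\sigma=1$.
\end{lemma}

\begin{proof}
A similarity of the plane only rescales time. So assume $I=[-0.1,0.1]$, and call the vertical coordinate $u$. Let $\lambda>0$ be small. Prolong the channel slightly, so that its speed becomes $\lambda^{3/2}$ and its endpoint becomes $P'$ with $\|P'-P\|\le\lambda$. Place its end at $s=0$.

Let $\eta_0,\eta_1$ be smooth, odd and nondecreasing, and equal to $1$ on $[0.8,\infty)$. Take $\eta_0=0$ on $[-0.6,0.6]$ and $\eta_1'>0$ on $(-0.8,0.8)$. Let $A_0:\R\to[0,1]$ be smooth, with compact support in $(0,1)$ and $A_0=1$ on $[\frac13,\frac23]$. On $[0,2]\times[-1.1,1.1]$ set
\begin{align*}
h(s,u)&=(1-A_0(s))\,\eta_0(u)+A_0(s)\,\eta_1(u),\\
\Psi(s,u)&=P'+\lambda^{3/2}\big(s-A(s-1)B(u)\big)z+\lambda h(s,u)\,v .
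\end{align*}
This continues the incoming channel. Near $s=2$, the intervals $|u-\sigma|\le\frac1{50}$ give the three outgoing channels. For small $\lambda$ we have $\|\Psi-P\|\le3\lambda<\min(m,\delta)/2$ on the whole piece, so their margins are positive.

Put $Z=\ip{f'-\Psi}z\ge m/2$ and $V=\ip{f'-\Psi}v$. On $0\le s\le1$ the flow is
\[
\dot s=\lambda^{3/2}Z+\lambda V\partial_sh,\qquad \dot u=\lambda V\partial_uh .
\]
We have $\partial_uh\ge0$, with equality only if $A_0=0$ or $|u|\ge0.8$. In both cases $\partial_sh=0$. So $\dot u=0$ implies $\dot s>0$, and there is no critical point, however large $f'$ is. The trajectory cannot cross $u=\pm0.8$ or return through $s=0$. It therefore reaches $s=1$, at a height $u_1\in(-0.8,0.8)$. We need two facts about $u_1$.

(a) \emph{If $|u_1|>0.2$, then $\ip{f'-P}v$ has the sign of $u_1$, and so does $V$ on the whole piece.} Suppose that $|\ip{f'-P}v|\le3\lambda$. Then $|V|\le6\lambda$, so $\dot u=O(\lambda^2)$ and $\dot s\ge\lambda^{3/2}m/4$ for small $\lambda$. This gives $|u_1|\le0.2$. Otherwise $V$ has the sign of $\ip{f'-P}v$ on the whole piece, and $u$ moves monotonically in that direction until $s=1$.

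(b) \emph{If $\|f'\|\le M$ and $\ip{f'-P}v\ge\delta$, then $u_1>0.6$.} Here $V\ge\delta/2$, $Z\le M+\|P\|+1$, and $u$ is nondecreasing. On $\frac13\le s\le\frac23$ we have $du/ds=\lambda^{-1/2}\eta_1'(u)V/Z$. Since $\eta_1'$ has a positive minimum on $[-0.1,0.6]$, the claim holds for small $\lambda$.

On $1\le s\le2$ the flow has the form in Lemma \ref{lem:wall}, with $\omega_1=\omega_2=\lambda^{3/2}Z$, $\beta=1$ and $g=\lambda V\eta_0'$. Let $\sigma$ be the integer with $|u_1-\tau-\sigma|<\frac12$. If $\sigma=0$, then $g=0$ on the relevant region. If $\sigma=\pm1$, then $g$ has the sign of $\sigma$ by (a), and on the relevant region it is supported in $0.6\le\sigma u\le0.8$. So $g$ points toward the hole. In each case Lemma \ref{lem:wall} brings the trajectory to channel $\sigma$. Facts (a) and (b) give the remaining assertions.
\end{proof}

\subsection{Locating the target}

A test reveals only the direction of the target as seen from the current output. We recover its position by testing from three places.

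\begin{lemma}\label{lem:locate}
Let $(P,z,U)$ be a channel, $\delta>0$ and $M<\infty$. Let $S\subset H'$ be a finite-dimensional subspace of dimension at least $2$ that contains $P$ and $z$, and let $\Pi$ be the orthogonal projection onto $S$. One can attach a finite tree of moves and tests such that almost every arriving target with $\|f'\|\le M$ reaches a final channel with endpoint within $4\delta$ of $\Pi f'$.
\end{lemma}

\begin{proof}
Choose a unit vector $y\in S$, not parallel to $z$, such that $\ip{x-P}y\ge m/2$ for all $x\in U$ with $\|x\|\le M$. Any such vector close enough to $z$ will do. Test $y$, and stop in the channels $0$ and $-1$. Targets with $\|f'\|\le M$ go to channel $1$, if the tolerance is at most $m/2$. Every $x$ in the set of that channel satisfies
\begin{equation}\label{eq:two}
\ip{x-P}z\ge m,\qquad\ip{x-P}{z+y}\ge m .
\end{equation}
Put $\gamma=m/10$. The points $P_0=P$, $P_1=P_0+\gamma z$ and $P_2=P_1+\gamma(z+y)$ are not collinear, and they lie within $3\gamma$ of $P$.

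Fix a large integer $n$ and a finite $\frac1n$-net of the unit sphere of $S$. In every branch, test each vector of the net in turn. Then move by $\gamma z$ and test them all again. Then move by $\gamma(z+y)$ and test them a third time. Let all tolerances along a branch, including that of the first test, sum to at most $1/n$. The three rounds then take place within $1/n$ of $P_0$, $P_1$ and $P_2$. For large $n$, both moves are allowed by \eqref{eq:two}. All outputs lie in $S$.

Let a target with $\|f'\|\le M$ reach the end of a branch. Let $K$ be the intersection of the half-spaces recorded by the tests on that branch, so that $f'\in K$. We claim that, if $n$ is large enough, then for every such target
\begin{equation}\label{eq:local}
\|\Pi(x-f')\|\le\delta/2\quad\text{for all }x\in K .
\end{equation}
Otherwise, since $K$ is convex, there are counterexamples $(f'_n,x_n)$ with $\|\Pi(x_n-f_n')\|=\delta/2$ for arbitrarily large $n$. Along a subsequence, $\Pi f_n'\to g$ and $\Pi x_n\to\tilde g\ne g$. We have $g\ne P_i$, because $\ip{g-P_i}z\ge m-3\gamma$. Let $v\in S$ be a unit vector with $\ip{g-P_i}v>0$. For large $n$, the net vector nearest to $v$ receives the answer $1$ in the round at $P_i$. Passing to the limit gives $\ip{\tilde g-P_i}v\ge0$. As this holds for all such $v$, the vector $\tilde g-P_i$ is a multiple of $g-P_i$. So all three $P_i$ lie on the line through $g$ and $\tilde g$, a contradiction.

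Fix $n$ for which \eqref{eq:local} holds. Consider a resulting channel $(\tilde P,\tilde z,\tilde U)$ for which $\Pi\tilde U$ is nonempty and has diameter at most $\delta$. By \eqref{eq:local}, every target with $\|f'\|\le M$ reaches such a channel. Pick $g\in\Pi\tilde U$. If $\|g-\tilde P\|\le2\delta$, stop. Otherwise let $Q$ be the point of the segment $[\tilde P,g]$ at distance $2\delta$ from $g$. Every $x\in\tilde U$ satisfies $\ip{x-Q}{Q-\tilde P}\ge\delta\|Q-\tilde P\|$, so we may move to $Q$ with tolerance $\delta$. In both cases the final endpoint is within $4\delta$ of every point of $\Pi\tilde U$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:four}}

Start from each channel in \eqref{eq:first} and proceed in stages $j=1,2,\dots$. At stage $j$, attach to every current final channel a small move along its own direction. Then apply Lemma \ref{lem:locate} with $M=j$ and $\delta=1/j$. Take $S$ to be spanned by the endpoint, the direction, and the vectors $e_i$ with $3\le i\le\min(d,j+3)$.

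We check that the pieces fit together. Consider a channel of half-width $\ell$. A move keeps its axis and width. A test stays within $11\ell$ of its axis, and produces channels of half-width $\ell/5$ whose axes are $10\ell$ apart. By induction, all descendants of the channel stay within $13\ell$ of its axis. Since $2\cdot13\ell/5<10\ell$, different branches are disjoint. Each stage adds finitely many pieces to a tree and advances $s$ by at least $1$ in every branch. So each tree is a closed, locally finite union of rectangles. Near each of its points, $\Psi$ is the restriction of a smooth map.

The tree that starts from the channel $(\pm,k)$ in \eqref{eq:first} lies in $0.74e^k\le\pm c\le1.26e^k$, and $\Psi=\Psi_0$ on that first channel. By a partition of unity, $\Psi-\Psi_0$ extends from the tree to a smooth map supported in
\[
\{s>2+|k|,\ \ 0.6e^k<\pm c<1.4e^k\}.
\]
These sets are disjoint and form a locally finite family. Adding all the extensions to $\Psi_0$ defines $\Psi$ on $s\ge1$. Together with \eqref{eq:q} and \eqref{eq:psi}, this gives a $C^\infty$ map $\Phi:\R^4\to H$.

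For $\mu$-almost every target, the trajectory reaches one of the channels \eqref{eq:first} and then passes through every stage. At the end of stage $j\ge\|f'\|$,
\[
\|\Psi-f'\|\le\frac4j+\Big(\sum_{i>j+3}f_i^2\Big)^{1/2}.
\]
The right side tends to zero, and the planar loss is nonincreasing, so $\Psi\to f'$. Since also $q\to F$, the target is learned. \qed

\section{Three parameters always miss an open set of targets}\label{app:three}

Call a nonempty open set of targets \emph{trapped} if there is one compact set $X\subset\R^W$ in which all of their trajectories eventually stay. It suffices to find a trapped set. Indeed, its learned targets lie in $\Phi(X)$. This is a compact set of Hausdorff dimension at most $W<d$, so removing it leaves a nonempty open set.

If $D\Phi(0)=0$, all trajectories are constant and we are done. So assume $D\Phi(0)\neq0$.

Call $p\in\R^W$ a \emph{resting point} if the trajectory for the target $\Phi(p)$ converges to $p$ exponentially fast. The origin is a resting point. Let $r_*\ge1$ be the largest rank of $D\Phi$ at a resting point. Under either hypothesis of Theorem \ref{thm:three}, we have $r_*=1$ or $r_*\ge W-1$. We treat these two cases after showing that resting points come in families.

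\begin{lemma}\label{lem:rest}
Let $p_*$ be a resting point with $D\Phi(p_*)\ne0$, and let $K=\ker D\Phi(p_*)$. There is a $C^1$ map $k$ from a neighborhood of $0$ in $K^\perp$ to $K$, with $k(0)=0$, such that every $p_*+y+k(y)$ is a resting point.
\end{lemma}

\begin{proof}
Let $G=D\Phi(p_*)^*D\Phi(p_*)$, and let $\Pi$ be the orthogonal projection onto $K^\perp$. Fix $\gamma>0$ smaller than the positive eigenvalues of $G$ and smaller than the rate of convergence to $p_*$. For the target $\Phi(p)$, the difference $\eta=w-p$ satisfies
\[
\dot\eta=-G\eta+N(p,\eta),
\]
where $N$ is smooth, $N(p,0)=0$ and $\partial_\eta N(p_*,0)=0$. Work in the Banach space of continuous curves with norm $\sup_{t\ge0}e^{\gamma t}|\eta(t)|$. In this space, the solutions with $\Pi\eta(0)=\xi$ are exactly the solutions of
\[
\eta(t)=e^{-Gt}\xi+\int_0^te^{-G(t-t')}\,\Pi N(p,\eta(t'))\,dt'-\int_t^\infty(I-\Pi)N(p,\eta(t'))\,dt' .
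\]
The right side is $C^1$ in $(p,\xi,\eta)$, and its derivative in $\eta$ vanishes at $(p_*,0,0)$. By the implicit function theorem, there is a unique small solution $\eta_{p,\xi}$ for $(p,\xi)$ near $(p_*,0)$. It is $C^1$ in $(p,\xi)$, and $\eta_{p,0}=0$. Put $S(p,\xi)=p+\eta_{p,\xi}(0)$. The derivative of $S$ at $(p_*,0)$ is $(\delta p,\delta\xi)\mapsto\delta p+\delta\xi$.

Let $w_p(t)$ be the trajectory from $0$ for the target $\Phi(p)$. For large $T$, the curve $w_{p_*}(T+\cdot)-p_*$ is a small solution. So $w_{p_*}(T)=S(p_*,\xi_T)$, where $\xi_T\to0$ as $T\to\infty$. Consider the equation
\[
S(p_*+y+k,\xi)=w_{p_*+y+k}(T)
\]
in the unknowns $(k,\xi)\in K\times K^\perp$. At $y=0$ it has the solution $(0,\xi_T)$. There the derivative of the right side in $k$ is zero, because $w_p(T)$ depends on $p$ only through $\Phi(p)$. The derivative of the left side in $(k,\xi)$ is invertible if $T$ is large. The implicit function theorem gives a $C^1$ solution for all small $y$, and each solution yields a resting point. When $p_*=0$, we may take $T=0$.
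\end{proof}

\subsection{The case $r_*=1$}

Let $e$ be a unit vector spanning the range of $D\Phi(0)$, and put $\varphi=\ip{\Phi-\Phi(0)}e$. Near $0$, choose coordinates $(a,x)$ that vanish at $0$, where $a=\varphi$ and $x\in\R^{W-1}$ is constant along the gradient lines of $\varphi$. By Lemma \ref{lem:rest}, there is a curve of resting points $x=g(a)$ with $g(0)=0$. We show that this curve is a gradient line of $\varphi$.

On the curve, $D\Phi$ has rank one, so $D\Phi^*v$ is a multiple of $\nabla\varphi$ for every $v\in H$. Since $D\Phi$ is locally Lipschitz, every trajectory satisfies, while it is near $0$,
\begin{equation}\label{eq:drift}
|\dot x|\le C\,\|f-\Phi(w)\|\,|x-g(a)| .
\end{equation}
Take $p=(a_0,g(a_0))$ with $|a_0|\le\alpha$, where $\alpha$ is small, and take $f=\Phi(p)$. By the proof of Lemma \ref{lem:rest}, the trajectory is $p+\eta_{p,\xi}$ with $\xi=O(|a_0|)$. Hence $\|f-\Phi(w(t))\|=O(\alpha e^{-\gamma t})$. Every tail of this trajectory is also a small solution, so the trajectory stays on the arc $\xi\mapsto S(p,\xi)$. It moves monotonically along this arc, and $\varphi$ is strictly monotone on the arc. Therefore $a(t)$ stays between $0$ and $a_0$.

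Let $g_{\max}=\max_{|a|\le\alpha}|g(a)|$. Integrating \eqref{eq:drift} gives
\[
\sup_t|x(t)|\le C'\alpha\Big(\sup_t|x(t)|+g_{\max}\Big).
\]
If $C'\alpha\le\frac13$, it follows that $|g(a_0)|\le\sup_t|x(t)|\le g_{\max}/2$. As $a_0$ was arbitrary, $g_{\max}=0$.

By \eqref{eq:drift}, the vector field of every target is now tangent to the arc $X=\{x=0,\ |a|\le\alpha\}$. If $\|f-\Phi(0)\|<\alpha/2$, then $|a|\le\|\Phi(w)-\Phi(0)\|<\alpha$ along the trajectory, because the loss decreases. So the trajectory never leaves $X$, and this ball of targets is trapped.

\subsection{The case $r_*\ge W-1$}

We first choose a resting point $p$ and a compact neighborhood $X_0$ of it. If $r_*=W$, let $p$ be a resting point of rank $W$, and let $X_0$ be a closed ball around $p$ on which $\Phi$ is injective.

If $r_*=W-1$, let $p_*$ be a resting point of that rank. Let $y$ be the orthogonal projection of $\Phi$ onto the range of $D\Phi(p_*)$. Complete it to coordinates $(y,x)\in\R^{W-1}\times\R$ on a box around $p_*$. By Lemma \ref{lem:rest}, the $y$ coordinates of the resting points in this box cover a nonempty open set. For each nondegenerate closed interval $I$ with rational endpoints in the range of $x$, let
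\[
Y_I=\{y:\partial_x\Phi(y,x)=0\text{ for all }x\in I\}.
\]
These sets are relatively closed, so their boundaries are nowhere dense. By Baire's theorem, there is a resting point $p=(y_0,x_0)$ such that $y_0$ lies on none of these boundaries.

If $\Phi(y_0,\cdot)$ is not constant to the right of $x_0$, choose $x_+>x_0$ with $\Phi(y_0,x_+)\ne\Phi(p)$. Otherwise choose $x_+$ in the interior of a rational interval $I$ to the right of $x_0$. Then $y_0$ is an interior point of $Y_I$, so $\Phi$ depends only on $y$ near $(y_0,x_+)$. Choose $x_-<x_0$ in the same way. Let $X_0$ be the product of a small closed ball around $y_0$ with $[x_-,x_+]$.

In both cases, let $X$ be the set of points within distance $1$ of $X_0$. We claim that the trajectories of all targets near $\Phi(p)$ eventually stay in $X$. Suppose instead that $f_n\to\Phi(p)$, and that the trajectory of each $f_n$ is outside $X$ at arbitrarily late times. By continuous dependence on the target, these trajectories pass through points that converge to $p$. Afterwards they meet $\partial X_0$, at points $w_n$ with $L_{f_n}(w_n)\to0$. Along a subsequence, $w_n\to\bar w\in\partial X_0$ with $\Phi(\bar w)=\Phi(p)$. If $r_*=W$, this contradicts injectivity.

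If $r_*=W-1$, it forces $\bar w=(y_0,x_\pm)$, and by the choice of $x_\pm$ we have $\Phi=\bar\Phi(y)$ near $\bar w$. The map $\bar\Phi$ is an immersion, since $y$ is a projection of $\Phi$. So on a fixed small closed ball around $y_0$, the functions $\frac12\|f_n-\bar\Phi(y)\|^2$ are uniformly strongly convex for large $n$. Let $m_n\ge0$ be their minima on that ball. Since $w\mapsto y$ is a submersion, there is a constant $\nu>0$ such that
\[
|\nabla L_{f_n}|^2\ge\nu\,(L_{f_n}-m_n)\ge0
\]
on a fixed neighborhood of $\bar w$ contained in $X$. There a nonstationary trajectory satisfies
\[
\frac d{dt}\sqrt{L_{f_n}-m_n}\le-\frac{\sqrt\nu}2\,|\dot w| .
\]
Starting from $w_n$, it can therefore travel a distance of at most $2\sqrt{L_{f_n}(w_n)/\nu}$ within this neighborhood. This bound tends to zero. So for large $n$ the trajectory never leaves the neighborhood, a contradiction. A neighborhood of $\Phi(p)$ is thus trapped, which completes the proof of Theorem \ref{thm:three}. \qed

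\end{document}
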